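# On the step sizes that keep two-player best reply and gradient systems stable

Claude

*Autonomous unpublished manuscript*

## Abstract

With two players, one-dimensional strategies and regular equilibria, adjustment processes whose Jacobian has negative trace converge in continuous time. We determine how far this result extends to discrete time with a constant step. If the trace is at most $-2m$ and the Jacobian has norm at most $\ell$, every feasible trajectory of simultaneous adjustment converges for steps below $2m/\ell^2$, and this bound is exact. We then show that more sophisticated rules gain little. For every fixed linear rule with $q$ evaluations per player and period, some smooth best reply system has an attracting cycle at a step $(16q+o(1))m/\ell^2$, as $\ell/m\to\infty$. This covers alternating, implicit, extragradient, optimistic, momentum and Runge–Kutta rules. The constant $16q$ cannot be reduced below $4q$.

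*Keywords:* Best reply; Gradient; Discrete time; Step size; Cycles

*JEL classification:* C62; C73

## 1. Introduction

The stability of duopoly, first examined by Cournot, depends on whether time is continuous or discrete. In continuous time the answer is very general. Corchón and Mas-Colell (1996), building on Keenan and Rader (1985), used the contraction of area to prove that best reply and gradient systems converge when two players have one-dimensional strategies and equilibria are regular. Regularity can be dropped (McCluskey and Muldowney, 1998), and for best replies so can differentiability (Ghosh, 2026). Less is known in discrete time. Benaïm and Hirsch (1999) exploited area contraction in a process with vanishing steps. Garay (1994) showed that a fixed planar Morse–Smale system without cycles keeps its dynamics when the step is small enough. Explicit steps are known if the game is strongly monotone, with modulus $m$ and Lipschitz constant $\ell$. Simultaneous adjustment then converges for steps below $2m/\ell^2$ (see Facchinei and Pang, 2003), and rules that correct its overshooting do much better. Extragradient and optimistic rules allow steps of order $1/\ell$ (Korpelevich, 1976; Popov, 1980), and the implicit rule allows any step (Rockafellar, 1976). In the zero-sum case, taking turns already allows steps of order $m^{1/2}/\ell^{3/2}$ (Lee et al., 2024).

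Corchón and Mas-Colell worked in continuous time in order to set overshooting aside. We ask which steps preserve their theorem, and whether curing overshooting helps. Our first result is that, for two players, the classical bound $2m/\ell^2$ needs no monotonicity: a trace of at most $-2m$ is enough (Proposition 1). Our main result is that the larger steps are lost. Fix any rule that combines $q$ evaluations per player and period linearly, with constant coefficients and geometrically fading memory. For every small step $\eta$ we construct smooth best replies, with slopes of at most about $(16q/\eta)^{1/2}$, on which the rule has an attracting cycle (Proposition 2). Hence the largest safe step has order $m/\ell^2$ for every such rule. As $\ell/m\to\infty$, none improves on simultaneous adjustment by more than a factor of eight per evaluation (Proposition 3). The examples can be realized as duopolies with zero costs and dominant diagonal demand.

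Hsieh et al. (2020) and Letcher (2020) also defeat large classes of algorithms, but with games in which the differential equation itself fails to converge. Our cycles are created by the discretization, so they are spurious solutions in the sense of numerical analysis (see Humphries, 1993). The cycles of the heavy-ball method found by Lessard et al. (2016) and Goujaud et al. (2023) are the closest precedent. From the latter we take the idea of prescribing a sinusoidal orbit and then interpolating the data. We also use the classical device of deceiving a quadrature formula with the distance to its nodes (see Novak, 1988). Our convergence proof is a quantitative form of Bendixson's flux argument.

## 2. The model

There are two players. Player $i$ chooses $s_i$ in a compact interval $S_i$, and $S=S_1\times S_2$. The underlying process is

$$\dot s=G(s),\tag{1}$$

and an equilibrium is a zero of $G$. Norms are Euclidean. For $0<m<\ell$, let $\mathcal G(m,\ell)$ be the class of systems, on any such rectangle, with the following properties:

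(D) $G$ is continuously differentiable.

(N) $\operatorname{Tr}DG(s)\le-2m$ on $S$.

(L) The operator norm of $DG(s)$ is at most $\ell$ on $S$.

(B) $G_i(s)\ge0$ if $s_i=\min S_i$, and $G_i(s)\le0$ if $s_i=\max S_i$.

(T) $DG$ is nonsingular at every equilibrium.

Proposition 1 of Corchón and Mas-Colell (1996) says that all solutions of such a system converge to equilibria. By compactness, every system covered by their result lies in some $\mathcal G(m,\ell)$. Gradient systems, $G_i=\partial u_i/\partial s_i$, satisfy (N) when $\partial^2u_i/\partial s_i^2\le-m$. A *best reply system* is

$$G(s)=\big(f_1(s_2)-s_1,\ f_2(s_1)-s_2\big),$$

with smooth $f_1:S_2\to S_1$ and $f_2:S_1\to S_2$. If $|f_1'|,|f_2'|\le L$ and (T) holds, it belongs to $\mathcal G(1,L+1)$.

We turn to discrete time. A *distributed lag* is an operator $(Av)(t)=\sum_{k\ge0}A^{(k)}v(t-k)$ whose real matrix coefficients are $O(\lambda_0^k)$ for some $\lambda_0<1$. We write $A(\zeta)=\sum_kA^{(k)}\zeta^{-k}$ and $\mathbf 1=(1,\dots,1)^{\top}\in\mathbb R^q$.

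**Definition.** A *rule with $q$ evaluations* consists of $q\times q$ distributed lags $A_{ih}$ and $1\times q$ distributed lags $B_i$, for $i,h=1,2$, such that $B_i(1)\mathbf 1=1$. With step $\eta>0$ it prescribes

$$\begin{aligned}
z_{ih}(t)&=s_h(t)\mathbf 1+\eta(A_{ih}v_h)(t),\\
v_i^j(t)&=G_i\big(z_{i1}^j(t),z_{i2}^j(t)\big),\qquad j=1,\dots,q,\\
s_i(t+1)&=s_i(t)+\eta(B_iv_i)(t).
\end{aligned}\tag{2}$$

Thus player $i$ evaluates $G_i$ at $q$ trial profiles and moves by a weighted sum of present and past evaluations. The weights may have either sign, and they do not depend on $\eta$ or $G$. The following rules have $q=1$. Unless otherwise stated, $A_{ih}=0$ and $B_i=1$.

1. *Simultaneous:* $s(t+1)=s(t)+\eta G(s(t))$.
2. *Alternating:* $A_{21}=1$.
3. *Implicit* and *midpoint:* all $A_{ih}=1$ and all $A_{ih}=1/2$, respectively.
4. *Optimistic:* $(B_iv)(t)=2v(t)-v(t-1)$.
5. *Momentum:* $B_i^{(k)}=(1-a)a^k$, with $|a|<1$.

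The extragradient method is a rule with $q=2$, and a Runge–Kutta method with $q$ stages is a rule with $q$ evaluations.

A *trajectory* is a solution of (2) for $t\ge0$, starting from a profile $s(0)$ and a bounded memory $(v(t))_{t<0}$, that is feasible: its profiles and trial profiles lie in $S$. By (B) and (L),

$$s+\eta G(s)\in S\quad\text{whenever } s\in S\text{ and }\eta\ell\le1,\tag{3}$$

so for such steps feasibility is automatic under the simultaneous rule. The *critical step* $\eta^*(m,\ell)$ of a rule is the supremum of the $\bar\eta$ such that, for all $0<\eta<\bar\eta$ and all $G\in\mathcal G(m,\ell)$, every trajectory converges to an equilibrium.

The following inequality takes the place of Liouville's theorem. Put $\kappa=\ell/m$.

**Lemma 1.** *Let $G\in\mathcal G(m,\ell)$, $\eta>0$ and $s(0),\dots,s(n)\in S$. Put $\Delta_t=s(t+1)-s(t)$ and $e_t=\int_0^1|G(s(t)+\sigma\Delta_t)-\Delta_t/\eta|\,d\sigma$. Then*

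$$\sum_{t<n}\Big(\frac{|\Delta_t|^2}{\eta}-\kappa\,e_t|\Delta_t|\Big)\le\kappa\operatorname{diam}(S)\max_S|G|.$$

*Proof.* Let $J$ be the rotation by a right angle and $\operatorname{curl}G=\partial_1G_2-\partial_2G_1$. The matrix

$$DG+J^{\top}(DG)J=(\operatorname{Tr}DG)I+(\operatorname{curl}G)J$$

has norm at most $2\ell$, so $(\operatorname{Tr}DG)^2+(\operatorname{curl}G)^2\le4\ell^2$. By (N), $|\operatorname{curl}G|\le\nu|\operatorname{Tr}DG|$, where $\nu=\sqrt{\kappa^2-1}$.

For an oriented polygonal path $\Gamma$ in $S$ define

$$\Phi(\Gamma)=\int_\Gamma\big(G\cdot dz-\nu|G\times dz|\big),$$

where $\times$ is the determinant of two vectors. Suppose $\Gamma$ is simple and closed, with interior $E$. Since the trace has constant sign, Green's theorem gives

$$\int_\Gamma G\cdot dz\le\int_E|\operatorname{curl}G|\le\nu\Big|\int_E\operatorname{Tr}DG\Big|=\nu\Big|\int_\Gamma G\times dz\Big|.$$

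Hence $\Phi(\Gamma)\le0$. The same is true of a segment traversed back and forth. Any closed polygon splits into pieces of these two kinds: insert vertices at crossings and at the ends of overlaps, and cut at repeated vertices. As $\Phi$ is additive, $\Phi\le0$ on every closed polygon.

Apply this to $s(0),\dots,s(n),s(0)$. For any vectors $e$ and $\Delta$, Cauchy–Schwarz gives $|e\cdot\Delta|+\nu|e\times\Delta|\le\kappa|e||\Delta|$. Writing $G=\Delta_t/\eta+e$ on the edge $\Delta_t$, we see that this edge contributes at least $|\Delta_t|^2/\eta-\kappa e_t|\Delta_t|$. The closing edge contributes at least $-\kappa\operatorname{diam}(S)\max|G|$. $\square$

**Proposition 1.** *Let $0<m<\ell$.*

*(a) For the simultaneous rule, $\eta^*=2m/\ell^2$.*

*(b) For the midpoint rule, $\eta^*\ge4m/\ell^2$.*

*(c) For every rule, $\eta^*\ge K_0\,m/\ell^2$, where $K_0>0$ depends only on the rule.*

*Proof.* To prove convergence it suffices to show that $\Delta_t\to0$ and $G(s(t))\to0$. The limit set is then connected and consists of equilibria, which are finitely many by (T).

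The simultaneous rule has $e_t\le\ell|\Delta_t|/2$, and the midpoint rule has $e_t\le\ell|\Delta_t|/4$. For steps below the stated bounds, Lemma 1 therefore gives $\sum|\Delta_t|^2<\infty$. In both cases $|G(s(t))|\le(1/\eta+\ell)|\Delta_t|$. This proves (b) and the lower bound in (a).

For the upper bound take $2m/\ell^2<\eta<2/m$, and define $\omega_0>0$ by $m^2+\omega_0^2=2m/\eta$. Choose a smooth $\omega:[0,\infty)\to[0,\omega_0]$ that equals $\omega_0$ on $[0,1]$, vanishes on some $[R,\infty)$, and satisfies $r|\omega'(r)|\le\ell-\sqrt{2m/\eta}$. This is possible because $\int_1^\infty dr/r$ diverges. On $[-R,R]^2$ let

$$G(s)=-ms+\omega(|s|)Js.$$

The trace is $-2m$, (L) holds, $G(s)=-ms$ on the boundary, and the only equilibrium, $0$, is regular. Since $(1-\eta m)^2+\eta^2\omega_0^2=1$, the simultaneous rule leaves the unit circle invariant. This proves (a).

For (c), put $g(t)=G(s(t))$ and $\bar v(t)=\Delta_t/\eta$. Let $\|\cdot\|$ be the Euclidean norm of a sequence over $0\le t<n$. Below, $C$ depends only on the rule and $O(1)$ is bounded in $n$. Each lag satisfies $\|Av\|\le C\|v\|+O(1)$, so (2) and (L) give

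$$\|\bar v\|\le C\|v\|+O(1),\qquad\|v_i-g_i\mathbf 1\|\le C\eta\ell\|v\|+O(1).$$

Because $B_i(1)\mathbf 1=1$,

$$\bar v_i(t)-g_i(t)=\sum_{k\le t}B_i^{(k)}\big(v_i(t-k)-g_i(t)\mathbf 1\big)+O(\lambda_0^t).$$

Moreover $|g(t)-g(t-k)|\le\eta\ell\sum_{r=1}^k|\bar v(t-r)|$. Hence $\|\bar v-g\|\le C\eta\ell\|v\|+O(1)$.

If $\eta\ell$ is small, these bounds imply $\|v\|\le C\|\bar v\|+O(1)$. Since $e_t\le|\bar v(t)-g(t)|+\eta\ell|\bar v(t)|$, we get $\|e\|\le C\eta\ell\|\bar v\|+O(1)$. Lemma 1 now yields

$$(1-C\kappa\eta\ell)\|\bar v\|^2\le O(1)\,(1+\|\bar v\|).$$

Suppose $\kappa\eta\ell\le K_0$, with $K_0$ small. Then $\eta\ell$ is small too, and $\|\bar v\|$ and $\|g\|$ are bounded in $n$. $\square$

The example in (a) is one of pure overshooting: each step leaves a spiral along its tangent. We now describe a different obstruction, which affects every rule.

Let $f_1(s_2)=s_2$ and $x=s_1$. Then (1) reads $\ddot x+2\dot x+x=f_2(x)$. The oscillation $x=\cos t$ would require $f_2(x)=2\dot x$. This is impossible, since each value of $x$ is passed once in each direction. A rule, however, consults $f_2$ at only finitely many points of a cycle. If the points consulted on the upswing fall between those consulted on the downswing, a single function can supply both signs. The task is to arrange this for an arbitrary rule while controlling the slope, particularly near the turning points, where the points crowd together.

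Fix a rule, keep $f_1(s_2)=s_2$, and replace the values of $f_2$ by an exogenous input $u(t)\in\mathbb R^q$. Then (2) becomes the linear system

$$\begin{gathered}
v_i=w_i-s_i\mathbf 1-\eta A_{ii}v_i,\qquad s_i(t+1)-s_i(t)=\eta(B_iv_i)(t),\\
w_1=s_2\mathbf 1+\eta A_{12}v_2,\qquad w_2=u.
\end{gathered}\tag{4}$$

The points at which $f_2$ would be consulted are the components of $x=s_1\mathbf 1+\eta A_{21}v_1$. Put

$$b=B_2(1),\qquad c=A_{21}(1)\mathbf 1,\qquad N=\lceil2\pi/\eta\rceil,\qquad\theta=2\pi/N=\eta+O(\eta^2).$$

Note that $\sum_jb_j=1$. From here on, $C$ and the constants in $O(\cdot)$ do not depend on $\eta$ or $t$.

**Lemma 2.** *The following hold for all small $\eta$.*

*(a) For each $N$-periodic input, (4) has a unique $N$-periodic solution, and*
$$\max_t|v_1(t)|\le C\eta\log(1/\eta)\sum_{t=1}^N|u(t)|.$$

*(b) There are $C_\eta$ and $\lambda<1$, both depending on $\eta$, with this property. If two solutions on $t\ge0$ have the same input, and their initial profiles and memories differ by at most $\delta$, then their values of $s(t)$, $v(t)$ and $x(t)$ differ by at most $C_\eta\lambda^t\delta$.*

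*(c) Fix $\psi\in\mathbb R$ and $\alpha\in\mathbb R^q$ with $\beta=\sum_jb_j\alpha_j>0$. There are $\rho=\beta/2+O(\eta)$ and $\tau=O(1)$ such that the periodic solution for the input $u^j(t)=-\alpha_j\sin\theta(t+c_j+\psi-\tau)$ satisfies*
$$x^j(t)=\rho\cos\theta(t+c_j+\psi)+O(\eta^2).$$

*Proof.* Look for solutions proportional to $\zeta^t$, with $|\zeta|\ge1$, and denote amplitudes by the same letters as the variables. With $R_i=(I+\eta A_{ii}(\zeta))^{-1}=I+O(\eta)$, the equations are

$$v_i=R_i(w_i-s_i\mathbf 1),\qquad\big(\zeta-1+\eta B_i(\zeta)R_i\mathbf 1\big)s_i=\eta B_i(\zeta)R_iw_i.\tag{5}$$

Uniformly in $\zeta$, we have $B_i(\zeta)R_i\mathbf 1=1+O(\eta+|\zeta-1|)$. Also

$$|\zeta-1+\eta|\ge\max\{\eta,\ |\zeta-1|-\eta\}\ge(\eta+|\zeta-1|)/3.$$

So the coefficient of $s_i$ has modulus at least $(\eta+|\zeta-1|)/4$. Solving first for player 2 and then for player 1, we obtain a unique solution. It satisfies $|s_i|\le Ch(\zeta)|w_i|$ and $|v_i|\le C|w_i|$, where $h(\zeta)=\eta/(\eta+|\zeta-1|)$.

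(a) On the unit circle $\eta\le3h(\zeta)$, so $|v_1|\le C|w_1|\le Ch(\zeta)|u|$. Expand the input over the $N$th roots of unity. Each Fourier coefficient is bounded by $N^{-1}\sum_t|u(t)|$, and $\sum_{\zeta^N=1}h(\zeta)=O(\log(1/\eta))$.

(b) The difference of the two solutions solves (4) with $u=0$ and grows at most geometrically. For large $|\zeta|$, its transform $\sum_{t\ge0}(s(t),v(t))\zeta^{-t}$ solves the amplitude equations with additional terms from the initial data. These terms are analytic for $|\zeta|>\lambda_0$, and on each circle there they are bounded by a multiple of $\delta$. The equations are nonsingular for $|\zeta|\ge1$. By compactness of the unit circle, they are nonsingular for $|\zeta|\ge\lambda$, for some $\lambda\in(\lambda_0,1)$. The transform extends analytically to this region, and Cauchy's formula on $|\zeta|=\lambda$ bounds $s$ and $v$. The bound for $x$ follows since $\lambda>\lambda_0$.

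(c) Write $\iota=\sqrt{-1}$. Take $\zeta=e^{\iota\theta}$ and the amplitudes $u^j=\iota\alpha_je^{\iota\theta c_j}$. Since $(\zeta-1)/\eta=\iota+O(\eta)$, (5) gives

$$s_2=\frac{\iota\beta}{1+\iota}+O(\eta),\qquad s_1=\frac{s_2}{1+\iota}+O(\eta)=\frac\beta2+O(\eta),\qquad v_1=\iota s_1\mathbf 1+O(\eta).$$

Thus $x^j=s_1(1+\iota\eta c_j)+O(\eta^2)=s_1e^{\iota\theta c_j}+O(\eta^2)$. Write $s_1=\rho e^{\iota\theta\tau}$ with $\tau=O(1)$, multiply the amplitudes by $e^{\iota\theta(t+\psi-\tau)}$, and take real parts. $\square$

Call a periodic trajectory *attracting* if every initial profile and memory uniformly close enough to its own generate a unique trajectory, whose distance from the periodic one tends to zero.

**Proposition 2.** *Fix a rule with $q$ evaluations and $\varepsilon>0$. Let $K=8$ if $q=1$, and $K=16q$ otherwise. For every sufficiently small $\eta$ there is a best reply system satisfying (T), with $f_1$ linear and*

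$$|f_1'|,\ |f_2'|\le L=\sqrt{(K+\varepsilon)/\eta},$$

*on which the rule with step $\eta$ has a nonconstant attracting periodic trajectory.*

*Proof. Step 1: the phase.* For $\psi\in\mathbb R$ let $P=\{\psi+c_1,\dots,\psi+c_q\}+\mathbb Z$ and

$$\chi(y)=\tfrac12\big[\operatorname{dist}(-y,P)-\operatorname{dist}(y,P)\big].$$

This function is odd, 1-periodic and 1-Lipschitz, and $|\chi|\le1/4$. Put

$$\alpha_j=\chi(\psi+c_j)=\tfrac12\operatorname{dist}\big(2\psi+c_j,\ \{-c_1,\dots,-c_q\}+\mathbb Z\big).$$

The points $-c_1,\dots,-c_q$ cut $\mathbb R/\mathbb Z$ into at most $q$ arcs, of lengths $l_k$. For every $j$, the mean of $\alpha_j$ over $\psi\in[0,1]$ equals $\frac18\sum_kl_k^2\ge1/(8q)$. Since $\sum_jb_j=1$, the number $\beta=\sum_jb_j\alpha_j$ has the same mean, whatever the signs of the $b_j$. So $\beta\ge1/(8q)$ on a set of positive measure. Only finitely many $\psi\in[0,1]$ make $P$ meet $-P$. We can therefore fix $\psi$ so that

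$$\beta\ge2/K,\qquad P\cap(-P)=\emptyset.$$

For $q=1$ we take $\psi=1/4-c_1$, which gives $\beta=1/4$. Let $\gamma>0$ be the least distance between distinct points of $P\cup(-P)$. None of these choices depends on $\eta$.

*Step 2: the orbit.* Give the $j$th evaluation of period $t$ the *date* $p=t+c_j+\psi\in P$. Then $\chi(p)=\alpha_j$. Put

$$d(y)=\operatorname{dist}\big(y,\tfrac N2\mathbb Z\big),\qquad M=\eta^{-1/4},\qquad\varphi(y)=\min\big\{1,\max\{0,\ d(y)/M-1\}\big\}.$$

We use the $N$-periodic input

$$u^j(t)=-\varphi(p)\,\chi(p)\sin\theta(p-\tau),$$

which is that of Lemma 2(c), switched off near the turning points. The two inputs differ only where $d(p)<2M$. This concerns $O(M)$ evaluations per cycle, and each difference is $O(M\eta)$. By Lemma 2(a), the resulting change in $v_1$ is $O(M^2\eta^2\log(1/\eta))=O(\eta^{5/4})$. Let $\xi$ be the resulting change in $s_1$, which is $N$-periodic. The periodic solution then satisfies

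$$x^j(t)=\rho\cos\theta p+\xi(t)+O(\eta^2),\qquad\xi(t+1)-\xi(t)=O(\eta^{9/4}).\tag{6}$$

Since $x^j=s_1+O(\eta)$, the range of $s_1$ has length $\beta+o(1)$. In particular, the solution is not constant.

*Step 3: the slope.* Consider two evaluations, in periods $t,t'$, with dates $p,p'$, points $x,x'$ and inputs $u,u'$. We claim that

$$|u-u'|\le\frac{2/\beta+O(\eta^{1/4})}{\eta}\,|x-x'|.\tag{7}$$

Let $r=\operatorname{dist}(p,N\mathbb Z)$ and $r'=\operatorname{dist}(p',N\mathbb Z)$. Both belong to $[0,N/2]$ and to $P\cup(-P)$.

If $r=r'$, then $p\equiv\pm p'$ modulo $N$. The minus sign is excluded by $P\cap(-P)=\emptyset$, so $u=u'$. If $d(r)$ and $d(r')$ are both at most $M$, then $u=u'=0$. In these cases (7) is trivial.

Otherwise we may assume $r'\ge r+\gamma$. Put $\bar d=d((r+r')/2)$. Since $d$ is concave and nonnegative on $[0,N/2]$, we have $\bar d\ge M/2$. Define

$$Q=\int_r^{r'}\sin\theta y\,dy=\frac2\theta\,\sin(\theta\bar d)\,\sin\frac{\theta(r'-r)}2\ \ge\ \frac4{\pi^2}\gamma\theta\bar d.$$

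Thus

$$\eta\bar d=O(Q),\qquad\eta=O(\eta^{1/4}Q).\tag{8}$$

We first estimate $x-x'$. We have $\cos\theta p-\cos\theta p'=\theta Q$. Modulo $N$, the distance between $p$ and $p'$ is at most $\min\{r+r',\,N-r-r'\}=2\bar d$. The distance between $t$ and $t'$ modulo $N$ is therefore $O(\bar d)$. By (6) and (8),

$$x-x'=\rho\theta Q+O(\eta^{9/4}\bar d)+O(\eta^2)=\eta Q\big(\beta/2+O(\eta^{1/4})\big).\tag{9}$$

Next we estimate $u-u'$. The Lipschitz function $H(y)=-\varphi(y)\chi(y)\sin\theta y$ is even and $N$-periodic. As $\tau=O(1)$, we have $u=H(r)+O(\eta)$ and $u'=H(r')+O(\eta)$. On $[0,N/2]$, $\sin\theta y\ge2\theta M/\pi$ wherever $\varphi(y)\ne0$. So, almost everywhere on this interval,

$$|H'(y)|\le(1+1/M)\sin\theta y+\theta\varphi(y)\le(1+3/M)\sin\theta y.$$

With (8), this gives $|u-u'|\le Q(1+O(\eta^{1/4}))$. Comparing with (9) proves (7).

*Step 4: the game.* Recall that $2/\beta\le K$. For small $\eta$, (7) shows that the finitely many pairs $(x^j(t),u^j(t))$ lie on the graph of a function with Lipschitz constant strictly below $L^2$. Hence there is a smooth bounded $f_2:\mathbb R\to\mathbb R$ through these pairs, with $|f_2'|\le L^2$, that is constant near each $x^j(t)$. The periodic solution of (4) then solves (2).

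Adding a constant $a$ to the input shifts $s_1$, $s_2$ and all the $x^j$ by $a$ and leaves $v$ unchanged. For small $a$ the points $x^j(t)$ stay inside the flat pieces, so we may replace $f_2$ by $f_2+a$. By Sard's theorem we can choose $a$ so that, after this replacement, $f_2(x)-x$ has only simple zeros. Since $\det DG=1-f_2'$, this is (T). Take $S_1=S_2$ to be an interval whose interior contains the range of $f_2$ and all strategies and trial strategies of the cycle.

Now start from nearby initial data. By Lemma 2(b), the solution of (4) with the same input remains feasible, keeps every $x^j(t)$ on its flat piece, and converges to the cycle. It is therefore a trajectory of (2).

Finally, divide player 2's strategy by $L$. Equations (2) are invariant under this change of units. The best replies become $s_2\mapsto Ls_2$ and $f_2/L$, both with slope at most $L$. The map that defines $v(t)$ implicitly in (2) now has Lipschitz constant $O(\eta(L+1))=O(\eta^{1/2})<1$, so trajectories are unique. $\square$

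Combining the two propositions determines the order of the critical step for every rule.

**Proposition 3.** *For every fixed rule with $q$ evaluations, as $\ell/m\to\infty$,*

$$K_0\,\frac m{\ell^2}\ \le\ \eta^*(m,\ell)\ \le\ (K+o(1))\,\frac m{\ell^2},$$

*where $K=8$ if $q=1$ and $K=16q$ otherwise. For every $q$, some rule with $q$ evaluations has $\eta^*\ge4qm/\ell^2$ whenever $\ell\ge2m$.*

*Proof.* The lower bound is Proposition 1(c). A change in the unit of time gives $\eta^*(m,\ell)=\eta^*(1,\kappa)/m$. For large $\kappa$, Proposition 2 with $\eta=(K+\varepsilon)/(\kappa-1)^2$ gives a system in $\mathcal G(1,\kappa)$ with a nonconvergent trajectory. Since $\varepsilon$ is arbitrary, the upper bound follows.

For the last claim, let each period consist of $q$ midpoint steps of length $\eta/q$, and let $\eta<4qm/\ell^2$. Every intermediate profile has the form $z+(\eta/2q)G(z)$, with $z$ a trial profile. It lies in $S$ by (3), because $\eta\ell/2q<2m/\ell\le1$. Now apply Proposition 1(b). $\square$

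Thus, at a step below the critical one, any fixed rule needs at least $(1/16-o(1))\kappa^2$ evaluations per player to cover a time interval of length $1/m$. The simultaneous rule needs about $\kappa^2/2$.

Neither of the natural safeguards prevents the cycles. On a best reply system, the alternating rule has Jacobian determinant $(1-\eta)^2$, so it contracts area as the flow does (on such integrators, see McLachlan and Quispel, 2000). The implicit rule keeps every sink of (1) locally stable at every step. Both nevertheless cycle at steps $(8+o(1))/L^2$.

The game in Proposition 2 depends on the rule and the step, its second best reply is far from monotone, and the basin of the cycle may be small. We do not treat random or adaptive steps, or coefficients that vary with $\ell/m$. We also leave open where between $4q$ and $16q$ the best constant lies.

Standard restrictions on demand and costs do not exclude the examples. Proposition 3 of Corchón and Mas-Colell (1996) realizes any best reply system on a rectangle of positive prices by firms with zero costs and demands $X_i=f_i(s_{-i})-s_i/2+Y/s_i$. For a large constant $Y$, these demands are positive and their Jacobian has a negative dominant diagonal on the rectangle. Translating strategies does not affect (2). Hence, for every rule and every sufficiently small step, there is such a duopoly whose prices converge from every initial point in continuous time but have an attracting cycle under the rule.
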